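# The Exact Minimax Risk of Nonparametric Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk of multivariate additive regression under a rank constraint and a Sobolev constraint. The number of covariates, the number of responses and the rank may all grow with the sample size. The risk is the value of a variational problem that contains Pinsker's problem as a limiting case. It equals Pinsker's risk plus the parametric cost of the unknown response subspace when there are many responses, and it is strictly larger than this sum when there are fewer. A single polynomial time estimator attains the minimax risk without knowing the rank, the smoothness or the radius of the class.

## 1. Introduction

Consider the regression of a response $Y\in\mathbb R^q$ on a covariate $X\in\mathbb R^p$, with additive conditional mean
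$$
M(X)=\sum_{j=1}^p M_j(X_j).
$$
The model has rank at most $r$ if all the components $M_j$ take values in a common $r$-dimensional subspace of $\mathbb R^q$. Foygel, Horrell, Drton and Lafferty (2013) introduced this notion of rank. They fitted the model by smoothing and thresholding singular values, and studied when the excess risk tends to zero. Their work leaves open how small the excess risk can be, and how smoothing and rank reduction should be combined to achieve it.

Each constraint is well understood on its own. For smoothness, Pinsker (1980) found the exact minimax risk, and Horowitz, Klemelä and Mammen (2006) carried sharp optimality over to additive models. For rank, optimal rates in linear models are known (Bunea, She and Wegkamp, 2011; Negahban and Wainwright, 2011), as is the exact worst case risk of singular value thresholding (Donoho and Gavish, 2014).

Less is known about the two constraints together. Wang and Zhou (2020) give upper bounds on the rate of the reduced rank kernel estimator of Mukherjee and Zhu (2011). Matsuda (2022) proves a Pinsker theorem for a fixed number of responses with no rank constraint, and raises the extension of low rank denoising theory to that setting as a future problem.

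In this paper we prove a Pinsker theorem for the reduced rank model. If the subspace were known, the risk would be Pinsker's. If instead the $r$ underlying functions were known, the risk would be $\sigma^2rq/n$, where $\sigma^2$ is the noise variance. One might expect these two costs to add. We show that they do when $q$ is a large multiple of the degrees of freedom of Pinsker's smoother, and that they do not when it is a small multiple. In the second case a weaker signal is harder to estimate, because it keeps the subspace partly hidden. The unknown subspace can then cost almost twice its number of parameters.

The closest technical work concerns principal components with heteroscedastic noise. For fixed rank and fixed signal strengths, Hong, Fessler and Balzano (2018) found the optimal weights, together with the fixed point equation behind our formula. Behne and Reeves (2022) proved that these weights are Bayes optimal at rank one. A minimax theorem must also handle arbitrary deterministic signals of unbounded size and growing rank, whose factors need different and unknown smoothers.

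Section 2 states the main theorem, and Section 3 analyzes the variational problem. The estimator is given in Section 4. Sections 5 and 6 prove upper and lower bounds in a Gaussian matrix model, and Section 7 transfers them to regression.

## 2. Constrained Rank Sobolev Classes

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and $Y\mid X\sim N(M(X),\sigma^2I_q)$ with $\sigma$ known. Let $\varphi_k(x)=\sqrt2\cos(\pi kx)$, and expand $M_j=\sum_{k\ge1}\theta_{jk}\varphi_k$ with $\theta_{jk}\in\mathbb R^q$. For fixed $\alpha>0$ define
$$
\mathcal M=\Bigl\{M:\ \dim\operatorname{span}\{\theta_{jk}\}\le r,\quad \sum_{j,k}k^{2\alpha}\|\theta_{jk}\|^2\le L\Bigr\}.
$$
Write $\|M\|^2=\mathbb E\|M(X)\|_2^2$, so that $\|\hat M-M\|^2$ is the excess prediction risk. The minimax risk is
$$
R_n=\inf_{\hat M}\sup_{M\in\mathcal M}\mathbb E\|\hat M-M\|^2 .
$$

The natural frequency cutoff and effective dimension are
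$$
K=\Bigl(\frac{nL}{\sigma^2pr}\Bigr)^{1/(2\alpha+1)},\qquad d=pK.
$$
All of $p,q,r,L,\sigma$ and the law of $X$ may depend on $n$. We make two assumptions.

**(S)** We have $1\le r\le q$, $K\to\infty$, $\log^2n\le d=o(n/\log^2n)$, $r=o(d)$, and $q/d\to\gamma\in[0,\infty)$.

**(D)** Each $X_j$ is uniform. There are $\kappa>0$ and $\vartheta_k\to0$, not depending on $n$, with the following property. For centered $f_j\in L^2[0,1]$, the ratio $\mathbb E(\sum_jf_j(X_j))^2/\sum_j\mathbb Ef_j(X_j)^2$ is at least $\kappa$, and it is within $\vartheta_k$ of one if all $f_j$ contain only frequencies above $k$.

Condition (D) holds for any $p$ if the uniform covariates are pairwise independent. It also holds for fixed $p$ if their joint density is bounded above and away from zero, since the bivariate densities then have square summable cosine coefficients. The joint law need not be known.

The following heuristic motivates the formula. Take $r=1$, give the coefficients at frequency $k$ the variance $\tau(k/K)\sigma^2/n$, and measure squared error in units of $\sigma^2d/n$. Suppose the response direction is known up to squared correlation $m$. Smoothing along the estimated direction leaves an error $\int\tau/(1+m\tau)$ and explains $z=m\int\tau^2/(1+m\tau)$. Regressing the responses on this fit updates the squared correlation to $z/(\gamma+z)$. Progress stops when this is at most $m$.

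Accordingly, let
$$
\psi(\ell)=\sup\Bigl\{\gamma m+\int_0^\infty\frac{\tau}{1+m\tau}\,dx\ :\ (1-m)\int_0^\infty\frac{\tau^2}{1+m\tau}\,dx\le\gamma,\quad\int_0^\infty x^{2\alpha}\tau\,dx\le\ell\Bigr\}. \tag{2.1}
$$
The supremum is over $m\in[0,1]$ and functions $\tau\ge0$, and the first constraint is void when $m=1$. The $r$ factors share the Sobolev budget, so we set
$$
\Psi_r(\gamma)=\sup\Bigl\{\frac1r\sum_{s=1}^r\psi(\ell_s):\ \ell_s\ge0,\ \sum_s\ell_s\le r\Bigr\}.
$$

**Theorem 2.1.** *Under (S) and (D),*
$$
R_n=(1+o(1))\,\frac{\sigma^2rd}{n}\,\Psi_r(\gamma).
$$
*The estimator of Figure 2 attains this risk. It runs in polynomial time and does not use $\alpha$, $L$, $r$ or the joint law of $X$.*

## 3. The Cost of an Unknown Subspace

Define
$$
\mathsf P=(2\alpha+1)^{\frac1{2\alpha+1}}\Bigl(\frac{\alpha}{\alpha+1}\Bigr)^{\frac{2\alpha}{2\alpha+1}},\qquad \mu_0=\frac{\mathsf P}{2\alpha+1},\qquad\omega=\mathsf P-\mu_0 .
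$$
Here $\mathsf P$ is Pinsker's constant. With $c(x)=\sqrt{\mu_0}\,x^\alpha$, Pinsker's variance profile is $\tau_0=(1/c-1)_+$ and his smoother is $\tau_0/(1+\tau_0)=(1-c)_+$. Direct integration gives
$$
\int x^{2\alpha}\tau_0=1,\qquad \int(1-c)_+=\mathsf P,\qquad \int(1-c)_+^2=\omega .
$$
Thus $\omega d$ is the trace of the squared smoother. The two costs in the introduction add exactly when $\Psi_r(\gamma)=\mathsf P+\gamma$.

**Proposition 3.1.** *For $\gamma,\ell>0$,*
$$
\psi(\ell)=\sup_{0<m<1}\ \inf_{\mu,\nu\ge0}\Bigl\{\mu\ell+\gamma m+\frac{\nu\gamma m}{1-m}+\frac1m\int_0^\infty\Bigl(\sqrt{1+\nu}-\sqrt{\nu+\mu x^{2\alpha}}\Bigr)_+^2dx\Bigr\}. \tag{3.1}
$$
*Moreover, uniformly in $r$:*

1. *$\mathsf P+\gamma\le\Psi_r(\gamma)\le\mathsf P+2\gamma$ for all $\gamma\ge0$.*
2. *$\Psi_r(\gamma)=\mathsf P+\gamma$ if $\gamma\ge(1+\sqrt2)\,\omega$.*
3. *$\Psi_r(\gamma)>\mathsf P+\gamma$ if $0<\gamma<\omega$.*
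4. *$(\Psi_r(\gamma)-\mathsf P)/\gamma\to\max\{1,(2+\alpha)/(1+2\alpha)\}$ as $\gamma\downarrow0$.*

*Proof.* Let $\gamma,\ell>0$. Call a pair $(m,\tau)$ *regular* if $0<m<1$, $\tau$ is bounded with compact support in $(0,\infty)$, and both constraints in (2.1) are strict. The supremum may be restricted to regular pairs: truncate $\tau$ using monotone convergence, then move $m$ and scale $\tau$ down slightly.

For fixed $m$ the problem is concave, with two convex constraints, and $\tau=0$ is strictly feasible. Lagrange duality therefore applies. Formula (3.1) follows from
$$
\sup_{\tau\ge0}\Bigl\{\frac{\tau-\nu m\tau^2}{1+m\tau}-a^2\tau\Bigr\}=\frac1m\bigl(\sqrt{1+\nu}-\sqrt{\nu+a^2}\bigr)_+^2 .
$$

Take $\mu=\mu_0$ and call the integral in (3.1) $\Omega(\nu)$. Since $\nu+c^2\ge(1+\nu)c^2$ for $c\le1$, we have $\Omega(\nu)\le\omega/(1+\nu)$. The resulting bound on $\psi$ is affine in $\ell$, so
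$$
\Psi_r(\gamma)\le\mu_0+\sup_m\inf_\nu A(m,\nu),\qquad A(m,\nu)=\gamma m+\frac{\nu\gamma m}{1-m}+\frac{\Omega(\nu)}m .
$$

(1) The pair $(1,\tau_0)$ gives the lower bound. The choice $1+\nu=1/m$ gives $A\le2\gamma+\omega$. The case $\gamma=0$ follows by monotonicity in $\gamma$.

(2) If $m\ge1/2$, take $\nu=0$, so that $A=\gamma m+\omega/m\le\gamma+\omega$. Otherwise take $1+\nu=1/(2m)$. Then
$$
A\le\gamma\Bigl(2-(1-m)-\frac1{2(1-m)}\Bigr)+2\omega\le(2-\sqrt2)\gamma+2\omega\le\gamma+\omega .
$$

(3) Convexity in $m$ gives
$$
\int\frac{\tau_0}{1+m\tau_0}\ge\mathsf P+(1-m)\omega. \tag{3.2}
$$
Take $m=1-\eta$ and $\tau=\min(\tau_0,1/\eta)$, and let $\eta\downarrow0$. The left side of the first constraint is at most $m^{-1}\int\min(\eta\tau_0,1)\to0$. Truncation lowers the objective by at most $\eta m^{-2}|\{\tau_0>1/\eta\}|=o(\eta)$. Hence $\Psi_r\ge\psi(1)\ge\mathsf P+\gamma+\eta(\omega-\gamma)-o(\eta)$.

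(4) Let $I_\alpha=\int(1-c)_+^2/c=\int\tau_0^2/(1+\tau_0)$, which is infinite for $\alpha\ge1$. Integration gives $\omega/I_\alpha=(1-\alpha)_+/(1+2\alpha)$. By Fatou's lemma, $\liminf_{\nu\downarrow0}(\omega-\Omega(\nu))/\nu\ge I_\alpha$.

Fix $a>\omega/I_\alpha$. There is $m_1<1$, not depending on $\gamma$, such that $\nu=a(1-m)$ gives $\Omega(\nu)\le m\omega$ for $m\ge m_1$. For these $m$ we get $A\le(1+a)\gamma+\omega$. For $m<m_1$, the choice $1+\nu=2/m$ gives $A\le\gamma+2\gamma/(1-m_1)+\omega/2$, which is at most $\omega$ for small $\gamma$. This proves the upper bound.

For $\alpha\ge1$ the lower bound is (1). For $\alpha<1$, the profile $\tau_0$ is feasible with $1-m=\gamma/(I_\alpha+\gamma)$, and (3.2) applies. ∎

For the second order Sobolev classes considered by Foygel et al., additivity fails for $0<\gamma\le0.79$ and holds for $\gamma\ge1.93$. Letting $\alpha\downarrow0$ in (4) shows that the factor 2 in (1) cannot be lowered.

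We will also use that $\psi$ is nondecreasing and that
$$
\psi(a\ell)\le a\psi(\ell)\quad(a\ge1),\qquad\psi(\ell)/\ell\to0\quad(\ell\to\infty). \tag{3.3}
$$
For the first claim, replace $\tau$ by $\tau/a$. For the second, take $1+\nu=1/m$ and $\mu$ small in (3.1).

## 4. Smoothing and Sweeping Algorithms

The basic routine acts on a matrix of empirical coefficients whose rows are divided into $B$ equal frequency bands. Let $P_b$ be the coordinate projection onto band $b$. A *smoother* is a matrix $S=\sum_bS_bP_b$ with scalars $0<S_b<1$.

We use Gaussian sample splitting (Nemirovski, 2000). Suppose $Y=\Theta+Z$, where $Z$ is white noise of known variance, and let $\tilde Z$ be a simulated copy of $Z$. Then $Y+\beta\tilde Z$ and $Y-\tilde Z/\beta$ are independent. Repeating this splits $Y$ into independent observations $\Theta+Z_i/\sqrt{\pi_i}$, for any weights $\pi_i>0$ that sum to one.

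> **Figure 1. The sweeping algorithm.**
>
> *Input:* A matrix with $B$ bands, a rank $r$, and a depth $T$.
>
> 1. Split the matrix into $Y,Y',Y''$ with weights proportional to $B,1,1$.
> 2. For each smoother $S$ whose entries are fractions with denominator at most $T$, let $\mathcal U_S$ be the span of the top $r$ left singular vectors of $S^{1/2}Y$. Set $\mathcal P=\sum_SS^{1/2}\mathcal U_S$.
> 3. Initialize $\mathcal V_0=Y'^\top\mathcal P$.
> 4. For $j=0,\dots,T$, set $\mathcal A_j=\bigoplus_bP_bY\mathcal V_j$ and $\mathcal V_{j+1}=\mathcal V_0+Y^\top\mathcal A_j$.
>
> *Output:* $\hat\Theta=\Pi_{\mathcal A_T}Y''\,\Pi_{\mathcal V_T}$, where $\Pi$ denotes orthogonal projection.

Each $S^{1/2}\mathcal U_S$ is the column space of a reduced rank ridge fit of the kind used by Mukherjee and Zhu (2011). The sweeps enlarge these spaces band by band, so the right smoother for a given factor never has to be identified. For fixed $B$ and $T$, all the subspaces have dimension $O(r)$.

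> **Figure 2. The regression estimator.**
>
> *Input:* The data and $\sigma$. Set $k_n=\lfloor n/(p\log^2n)\rfloor$.
>
> 1. Orthonormalize the functions $\varphi_k(x_j)$, $k\le k_n$, in the empirical inner product, in order of increasing $k$. Let $\mathbb Y$ be the $pk_n\times q$ matrix of least squares coefficients in this basis.
> 2. Split $\mathbb Y$ into a training copy and a validation copy, the latter with weight $(\log n)^{-1/2}$.
> 3. Form a candidate for all positive integers $w,r',q'$ and $B,T\ge2$ with $Bw\le k_n$, $r'\le q\le q'\le n$ and $T^{2B}\le n$. To do so, take the first $B$ bands of $pw$ rows of the training copy, append $q'-q$ columns of pure noise, and run Figure 1 with rank $r'$. Discard the extra columns and set the remaining rows to zero.
>
> *Output:* The function $\hat M$ given by the candidate closest to the validation copy. Return zero if the empirical Gram matrix is singular, or if the cosine coefficients of $\hat M$ have norm above $\sigma\exp(\log^{3/2}n)$.

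There are at most $n^5$ candidates. Each requires at most $n$ singular value decompositions and $n$ sweeps.

## 5. An Oracle Inequality for the Sweeps

In this section and the next, $B$, $\delta>0$ and $\gamma>0$ are fixed. Each band has $N$ rows, and $d\to\infty$ with $N/d\to\delta$, $q/d\to\gamma$ and $r=o(d)$. After step 1 of Figure 1, we normalize so that
$$
Y=\Theta+Z,\qquad Y'=\Theta+\sqrt B\,Z',\qquad Y''=\Theta+\sqrt B\,Z'',
$$
where all noise entries are independent $N(0,1/d)$. Write $\Theta=FU^\top$ with $U^\top U=I_r$, and put $F_b=P_bF$.

An event is *overwhelming* if it fails with probability at most $e^{-cd}$, for some $c>0$ and all large $d$. A random vector or operator is $o(1)$ if, for each fixed $\eta>0$, its norm is at most $\eta$ on an overwhelming event. These statements will be uniform over all $\Theta$ of rank at most $r$, however large.

We use a standard fact (Davidson and Szarek, 2001). The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$.

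### 5.1 The noise on a Krylov space

Let $\mathcal L_0\supset\operatorname{range}F$ and $\mathcal R_0\supset\operatorname{range}U$ be subspaces of dimension $O(r)$ that are independent of $Z$, with $\mathcal L_0$ invariant under every $P_b$. Define
$$
\mathcal L_{j+1}=\mathcal L_j+\sum_bP_bZ\mathcal R_j,\qquad\mathcal R_{j+1}=\mathcal R_j+Z^\top\mathcal L_j .
$$
The next lemma is a block form of Gaussian tridiagonalization (Trotter, 1984), proved by conditioning as in Bolthausen (2014). Its operators approximate the creation operators of free probability.

**Lemma 5.1.** *Fix $J$. There are operators $C$ and $D$, vanishing on $\mathcal R_J^\perp$ and $\mathcal L_J^\perp$ respectively, such that $C\mathcal R_j\subset\mathcal L_{j+1}\ominus\mathcal L_0$, $D\mathcal L_j\subset\mathcal R_{j+1}\ominus\mathcal R_0$, and*
$$
\begin{aligned}
Z&=C+D^\top+o(1), & C^\top P_bC&=\delta I+o(1) &&\text{on }\mathcal R_J,\\
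Z^\top&=D+C^\top+o(1), & D^\top D&=\gamma I+o(1) &&\text{on }\mathcal L_J .
\end{aligned}
$$

*Proof.* Let $L_j$ and $R_j$ project onto $\mathcal L_j\ominus\mathcal L_{j-1}$ and $\mathcal R_j\ominus\mathcal R_{j-1}$, where the spaces with index $-1$ are zero. Each $L_j$ commutes with each $P_b$, and $L_iZR_j=0$ for $|i-j|\ge2$. Put
$$
C=\sum_{j\le J}L_{j+1}ZR_j,\qquad D=\sum_{j\le J}R_{j+1}Z^\top L_j .
$$
Condition on the initial spaces, on the action of $Z$ on $\mathcal R_{j-1}$, and on the action of $Z^\top$ on $\mathcal L_{j-1}$. This determines $\mathcal L_j$ and $\mathcal R_j$. By induction, the compression of $Z$ to $\mathcal L_{j-1}^\perp\times\mathcal R_{j-1}^\perp$ is still white noise.

Thus $L_jZR_j$ is a Gaussian matrix of size $O(r)\times O(r)$, and is $o(1)$. Likewise $P_bL_{j+1}ZR_j=P_b(I-\Pi_{\mathcal L_j})ZR_j$ is Gaussian of size $(N-O(r))\times O(r)$, so its Gram matrix is $\delta R_j+o(1)$. In the same way, $R_{j+1}Z^\top L_j$ has Gram matrix $\gamma L_j+o(1)$. Summing over $j$ gives the result. ∎

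To follow the sweeps, define the $r\times r$ matrices
$$
Q_j=U^\top\Pi_{\mathcal V_j}U,\qquad E_{j,b}=F_b^\top(I-\Pi_{\mathcal A_j})F_b,\qquad E_j=\sum_bE_{j,b},\qquad H_j=F^\top F-E_j .
$$
The spaces $\mathcal V_j$ and $\mathcal A_j$ increase with $j$, so $Q_j$ increases and $E_j$ decreases.

**Lemma 5.2.** *For fixed $j$, the following hold simultaneously for all starting spaces $\mathcal V_0\subset\mathcal R_0$ and all $a\in\mathbb R^r$:*
$$
a^\top E_{j,b}\,a\le(1+o(1))\min_{v\in\mathcal V_j}\bigl\{\|F_b(a-U^\top v)\|^2+\delta\|v\|^2\bigr\}, \tag{5.1}
$$
$$
I-Q_{j+1}\preceq(1+o(1))\,\gamma(\gamma I+H_j)^{-1}, \tag{5.2}
$$
$$
\begin{aligned}
\|\Theta-\Pi_{\mathcal A_j}\Theta\,\Pi_{\mathcal V_{j+1}}\|_F^2&\le\operatorname{tr}E_j+\gamma\operatorname{tr}\bigl[H_j(\gamma I+H_j)^{-1}\bigr]+o(r)\\
&\le\operatorname{tr}E_j+\gamma\operatorname{tr}Q_{j+1}+o(r).
\end{aligned} \tag{5.3}
$$

*Proof.* We have $\mathcal V_j\subset\mathcal R_{2j}$ and $\mathcal A_j\subset\mathcal L_{2j+1}$, so Lemma 5.1 applies. Set $\mathcal A_{-1}=0$. We show by induction that
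$$
\operatorname{dist}(D^\top v,\mathcal A_{j-1})=o(\|v\|)\qquad\text{for all }v\in\mathcal V_j . \tag{5.4}
$$
For $j=0$ this holds because $D^\top$ vanishes on $\mathcal R_0$. Given (5.4), define a linear map from $\mathcal V_j$ to $P_b\mathcal A_j$ by
$$
\phi_bv=P_b\bigl(Yv-\Pi_{\mathcal A_{j-1}}D^\top v\bigr)=P_b\Theta v+P_bCv+o(\|v\|).
$$
The two main terms are orthogonal, so $\|\phi_bv\|\ge(\sqrt\delta-o(1))\|v\|$. Since $\dim P_b\mathcal A_j\le\dim\mathcal V_j$, the map is onto. Also $C^\top\phi_bv=\delta v+o(\|v\|)$. It follows that $\operatorname{dist}(C^\top x,\mathcal V_j)=o(\|x\|)$ for all $x\in\mathcal A_j$.

Next define a linear map from $\mathcal A_j$ to $\mathcal V_{j+1}$ by
$$
\chi x=Y^\top x-\Pi_{\mathcal V_j}C^\top x=\Theta^\top x+Dx+o(\|x\|).
$$
For $v_0\in\mathcal V_0$ we have $\|v_0+\chi x\|\ge(\sqrt\gamma-o(1))\|x\|$, because $Dx\perp\mathcal R_0$. By counting dimensions, $(v_0,x)\mapsto v_0+\chi x$ is onto $\mathcal V_{j+1}$. Finally, $D^\top(v_0+\chi x)=\gamma x+o(\|x\|)$. This proves (5.4) for $j+1$.

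Approximating $F_ba$ by $\phi_bv$ gives (5.1). Approximating $Ua$ by $\chi x$ gives
$$
a^\top(I-Q_{j+1})a\le(1+o(1))\bigl(\|a-F^\top x\|^2+\gamma\|x\|^2\bigr),
$$
and minimizing over $x\in\mathcal A_j$ gives (5.2). The left side of (5.3) equals $\operatorname{tr}E_j+\operatorname{tr}[H_j(I-Q_{j+1})]$, so both inequalities in (5.3) follow from (5.2). ∎

The starting space in Figure 1 depends on $Z$, but Lemma 5.2 still applies to it. Choose, as a function of $Y$, a matrix $\Xi$ with $T^{2B}r$ orthonormal columns whose range contains $\mathcal P$. Given $Z$, the matrix $Z'^\top\Xi$ is white noise, so it is independent of $Z$. We take
$$
\mathcal L_0=\bigoplus_b\operatorname{range}F_b,\qquad\mathcal R_0=\operatorname{range}\,[\,U,\ Z'^\top\Xi\,]\supset\mathcal V_0 .
$$

### 5.2 The starting space

Call $W=\sum_bW_bP_b$ *admissible* if the $W_b$ are positive rationals with $\delta\sum_bW_b^2<\gamma$. Let $\mathcal H_W$ be the span of the eigenvectors of $G=\Theta^\top W\Theta$ with eigenvalue at least $\gamma$.

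**Lemma 5.3.** *For admissible $W$ and $\eta>0$ there are constants $T_0$ and $c_1$ such that, for each fixed $T\ge T_0$, the following event is overwhelming. For every $u\in\mathcal H_W$ there is $v_0\in\mathcal V_0$ with*
$$
\|UU^\top v_0-u\|\le\eta\|u\|,\qquad\|v_0\|\le c_1\|u\| .
$$

*Proof.* We have $\|Z'^\top\Xi\|\le\sqrt\gamma+o(1)$ and $U^\top Z'^\top\Xi=o(1)$. So it is enough to find $x'\in\mathcal P$ with $\|\Theta^\top x'-u\|\le\eta\|u\|/2$ and $\|x'\|=O(\|u\|)$, and to take $v_0=Y'^\top x'$. Put $S=W(I+W)^{-1}$ and $\lambda=\gamma+\delta\sum_bW_b$.

*Step 1: a spectral gap.* For $x^\top S^{-1}x\le1$ and $\|v\|=1$, compare the process $x^\top Zv$ with $z_1^\top x+\|x\|z_2^\top v$, where $z_1,z_2$ have independent $N(0,1/d)$ entries. The second process has increments at least as large in mean square. Since $S^{-1}=W^{-1}+I$, it is at most $(z_1^\top Wz_1+\|z_2\|^2)^{1/2}$ by Cauchy–Schwarz. The Sudakov–Fernique inequality and Gaussian concentration give $\|S^{1/2}Z\|^2\le\lambda+o(1)$.

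This argument holds for every smoother. Applied to $S/y$ with $y$ near one, it gives
$$
\|S^{1/2}Z\|^2\le\gamma y+\delta\sum_b\frac{yS_b}{y-S_b}+o(1).
$$
At $y=1$ the right side has value $\lambda$ and derivative $\gamma-\delta\sum_bW_b^2>0$. Hence $\|S^{1/2}Z\|^2\le\lambda-c$ on an overwhelming event, for some $c>0$.

*Step 2: projecting into $\mathcal P$.* Let $\tilde Y=S^{1/2}Y$, $\Pi=\Pi_{\mathcal U_S}$ and $\bar Y=(I-\Pi)\tilde Y$. By Weyl's inequality, $\|\bar Y\|\le\|S^{1/2}Z\|$. Given any $x$, put $\xi=S^{-1/2}x$, $\bar\xi=(I-\Pi)\xi$ and $x'=S^{1/2}\Pi\xi$. Then $x'\in\mathcal P$ for large $T$, $\|x'\|\le\|\xi\|$, and
$$
\|\Theta^\top(x-x')\|=\|(\bar Y-S^{1/2}Z)^\top\bar\xi\|\le2\|Z\|\,\|\bar\xi\| . \tag{5.5}
$$

*Step 3: a narrow spectral window.* Let $u\in\operatorname{range}U$ be a unit vector with $\|Gu-\gamma u\|\le h\le1$. Then $\|W\Theta u\|=O(1)$. Starting from $v^0=u$, iterate
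$$
x^i=W(\Theta u+Cv^i),\qquad v^{i+1}=u+Dx^i/\gamma .
$$
By Lemma 5.1, $DWC/\gamma$ has norm at most $(\delta\sum_bW_b^2/\gamma)^{1/2}+o(1)<1$. The iterates are therefore bounded, and after a number of steps depending on $h$, successive iterates differ by at most $h$. We take $J$ large enough to cover these steps. For the resulting pair $(x,v)$,
$$
Yv=\Theta u+Cv+D^\top v+o(1)=W^{-1}x+x+O(h),
$$
$$
Y^\top x=Gu+Dx+C^\top x+o(1)=\lambda v+O(h).
$$
That is, $\tilde Yv=\xi+O(h)$ and $\tilde Y^\top\xi=\lambda v+O(h)$. Apply $I-\Pi$ to the first relation and $\bar Y$ to the second. This gives $(\lambda I-\bar Y\bar Y^\top)\bar\xi=O(h)$, so $\bar\xi=O(h)$ by Step 1. Since $\Theta^\top x=Gu$, inequality (5.5) yields $\Theta^\top x'/\gamma=u+O(h)$ with $\|x'\|=O(1)$.

*Step 4: summing over windows.* Let $u\in\mathcal H_W$, and let $u_\infty$ be its component on eigenvalues of $G$ above $\Lambda\gamma$. With $G^+$ the pseudo-inverse, $x=W\Theta G^{+}u_\infty$ satisfies
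$$
\Theta^\top x=u_\infty,\qquad\|\xi\|^2\le\frac{1+\|W\|}{\Lambda\gamma}\|u\|^2 .
$$
Fix $\Lambda$ so large that the error (5.5) is at most $\eta\|u\|/4$.

Divide $[\gamma,\Lambda\gamma]$ into $O(1/h)$ intervals of length at most $h$. Each contains a point $\gamma/\beta$ with $\beta\in[1/\Lambda,1]$ rational. Apply Step 3, with $\beta W$ in place of $W$, to the corresponding component $u_i$ of $u$. The constants are uniform over this range of $\beta$. The errors add up to $O(h)\sum_i\|u_i\|=O(\sqrt h)\|u\|$, which is at most $\eta\|u\|/4$ for small $h$. Only finitely many rational smoothers have been used, and this determines $T_0$. ∎

### 5.3 The risk bound

For a *profile* $t\in[0,\infty)^B$, let $|t|=\sum_bt_b$ and
$$
f(m,t)=\sum_b\frac{\delta t_b}{\delta+mt_b},\qquad g(m,t)=\sum_b\frac{t_b^2}{\delta+mt_b},
$$
so that $f+mg=|t|$. The discrete version of (2.1) is
$$
\rho(t)=\sup\bigl\{\gamma m+f(m,t'):\ 0\le m\le1,\ \ 0\le t'\le t,\ \ (1-m)g(m,t')\le\gamma\bigr\}.
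$$
Replacing $t'$ by $t'/(1+\eta)$ shows that
$$
t'\le t\ \text{ and }\ (1-m)g(m,t')\le(1+\eta)\gamma\quad\Longrightarrow\quad\gamma m+f(m,t')\le(1+\eta)\rho(t). \tag{5.6}
$$

**Proposition 5.4.** *For each $\eta>0$ there are $T$ and $c>0$ such that, for all large $d$ and all $\Theta$ of rank at most $r$,*
$$
\mathbb E\|\hat\Theta-\Theta\|_F^2\le(1+\eta)\sup\sum_{s=1}^r\rho(t^s)+\eta r+e^{-cd}\|\Theta\|_F^2 .
$$
*The supremum is over profiles $t^1,\dots,t^r$ with $\sum_st^s_b=\|P_b\Theta\|_F^2$ for every $b$.*

*Proof.* The noise in $Y''$ contributes $B\dim\mathcal A_T\dim\mathcal V_T/d=O(r^2/d)=o(r)$. The approximation error $\|\Theta-\Pi_{\mathcal A_T}\Theta\Pi_{\mathcal V_T}\|_F^2$ never exceeds $\|\Theta\|_F^2$. It remains to bound this error on an overwhelming event.

*The residual is bounded.* Apply Lemma 5.3 with accuracy $1/2$ to an admissible multiple $W$ of the identity. Applying it repeatedly to the remainder, we find for each unit vector $u$ some $v\in\mathcal V_0$ with $\Pi_{\mathcal H_W}v=\Pi_{\mathcal H_W}u$ and $\|v\|\le2c_1$. On $\mathcal H_W^\perp$ the norm of $\Theta$ is at most $(\gamma/\|W\|)^{1/2}$. So $\|\Theta u-Yv\|$ is bounded, and $Yv\in\mathcal A_0$. Hence
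$$
E_j\preceq E_0\preceq c_0I,
$$
where $c_0$ depends only on $B,\delta,\gamma$.

*Some sweep makes little progress.* Choose $1\le j\le T$ with $\operatorname{tr}(E_{j-1}-E_j)\le c_0r/T$. Let $a_1,\dots,a_r$ be orthonormal eigenvectors of $Q_j$, with eigenvalues $m_s$. Put
$$
t^s_b=\|F_ba_s\|^2,\qquad e_s=a_s^\top E_ja_s,\qquad\Delta_s=a_s^\top(E_{j-1}-E_j)a_s .
$$
These profiles satisfy the constraint in the proposition. By (5.3), the approximation error is at most
$$
\sum_s(e_s+\gamma m_s)+c_0r/T+o(r). \tag{5.7}
$$

In (5.1), take $v$ to be the best multiple of $\Pi_{\mathcal V_j}Ua_s$. Since $e_s\le c_0$, this gives $e_s\le f(m_s,t^s)+o(1)$. Therefore $a_s^\top H_{j-1}a_s\ge m_sg(m_s,t^s)-\Delta_s-o(1)$. On the other hand, (5.2) gives $(1-m_s)(\gamma+a_s^\top H_{j-1}a_s)\le\gamma+o(1)$. Together these yield
$$
m_s\bigl[(1-m_s)g(m_s,t^s)-\gamma\bigr]\le\Delta_s+o(1). \tag{5.8}
$$
We divide the indices into three groups, using a small constant $\epsilon$ that does not depend on $T$.

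*Indices with $m_s<\epsilon$.* The supremum of $\sum_bW_bt'_b$ over admissible $W$ is $(\gamma g(0,t'))^{1/2}$. By compactness, a finite set $\mathcal W$ of admissible weights attains this within a factor $(1+\eta)^{1/4}$ for every profile $t'$.

Fix $W\in\mathcal W$, and let $u$ be the component of $Ua_s$ in $\mathcal H_W$. Lemma 5.3 with accuracy $\eta'$ gives
$$
\|u\|^2=\langle Ua_s,u\rangle\le\langle Ua_s,v_0\rangle+\eta'\|u\|\le(c_1\sqrt\epsilon+\eta')\|u\| .
$$
Set $t'_b=a_s^\top E_{j,b}a_s\le t^s_b$. Splitting $Ua_s$ into $Ua_s-u$ and $u$, we get
$$
\sum_bW_bt'_b=\|(I-\Pi_{\mathcal A_j})W^{1/2}\Theta Ua_s\|^2\le\bigl(\sqrt\gamma+\sqrt{c_0\|W\|}\,\|u\|\bigr)^2 .
$$
Choose $\eta'$ and then $\epsilon$ so small that this is at most $(1+\eta)^{1/4}\gamma$ for all $W\in\mathcal W$, and so that $\gamma\epsilon\le\eta/2$. Then $g(0,t')\le(1+\eta)\gamma$. By (5.6), $e_s=f(0,t')\le(1+\eta)\rho(t^s)$, while $\gamma m_s\le\eta/2$.

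*Indices with $m_s\ge\epsilon$ and $\Delta_s\le\epsilon\eta\gamma/2$.* Here (5.8) and (5.6) give $e_s+\gamma m_s\le(1+\eta)\rho(t^s)+o(1)$.

*The remaining indices.* There are at most $2c_0r/(T\epsilon\eta\gamma)$ of them, and each contributes at most $c_0+\gamma$ to (5.7).

Taking $T$ large completes the proof. ∎

## 6. Bayes Risk under Gaussian Priors

For a profile $t\ne0$, let $m_*(t)$ be the smallest $m\in[0,1]$ with $(1-m)g(m,t)\le\gamma$, and put
$$
\rho_*(t)=\gamma m_*(t)+f(m_*(t),t).
$$
Both functions are continuous, because $(1-m)g$ is strictly decreasing in $m$.

Given profiles $t^1,\dots,t^r$, consider the prior $\Theta=\bar F\bar U^\top$ in which all entries of $\bar F$ and $\bar U$ are independent. The entries of $\bar U$ are $N(0,1/q)$. The entries of column $s$ of $\bar F$ in band $b$ are $N(0,t^s_b/N)$.

**Proposition 6.1.** *If all $t^s$ belong to a fixed finite set of nonzero profiles, then the Bayes risk for estimating $\Theta$ from $\Theta+Z$ in squared Frobenius norm is at least $\sum_s\rho_*(t^s)-o(r)$.*

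For $r=1$ this is essentially contained in Behne and Reeves (2022). To reach every $r=o(d)$ we use the area argument of Deshpande and Montanari (2014). We show that an upper bound on the risk integrates to the mutual information, and must therefore be tight.

*Proof.* Let $Y_\lambda=\sqrt\lambda\,\Theta+Z$. Reveal also $V=\sqrt\epsilon\,\bar U+\bar U'$, where $\bar U'$ is an independent copy of $\bar U$. Let $\operatorname{mmse}(\lambda)$ be the Bayes risk given $(Y_\lambda,V)$. It is nonincreasing, it is $O(r)$, and $\operatorname{mmse}(1)$ is a lower bound for the risk in the proposition. Put $\Phi(\lambda)=\sum_s\rho_*(\lambda t^s)/\lambda$.

*An upper bound on the risk.* Run the sweeps on $Y_\lambda$ from $\mathcal V_0=\operatorname{range}V$, and apply Lemma 5.2 with $\mathcal R_0=\operatorname{range}[\bar U,\bar U']$. Write $\sqrt\lambda\,\Theta=FU^\top$ with $U=\bar U(\bar U^\top\bar U)^{-1/2}$. Then
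$$
\Gamma_b:=F_b^\top F_b=\operatorname{diag}_s(\lambda t^s_b)+o(1),\qquad Q_0=\frac{\epsilon}{1+\epsilon}I+o(1).
$$
The minimum in (5.1) is the quadratic form of $\Gamma_b^{1/2}(I+\Gamma_b^{1/2}Q_j\Gamma_b^{1/2}/\delta)^{-1}\Gamma_b^{1/2}$, which decreases in $Q_j$. By induction, (5.1) and (5.2) give $Q_j\succeq\operatorname{diag}_s(m_{s,j})-o(1)$ and $H_j\succeq\operatorname{diag}_s(z_{s,j})-o(1)$, where
$$
m_{s,0}=\frac\epsilon{1+\epsilon},\qquad z_{s,j}=m_{s,j}\,g(m_{s,j},\lambda t^s),\qquad m_{s,j+1}=\frac{z_{s,j}}{\gamma+z_{s,j}} .
$$
This update is increasing in $m$, and it moves any $m>0$ in the direction of the sign of $(1-m)g-\gamma$. Hence $m_{s,j}\to m_*(\lambda t^s)$ as $j\to\infty$.

The first bound in (5.3) equals $\operatorname{tr}F^\top F-\operatorname{tr}[H_j^2(\gamma I+H_j)^{-1}]+o(r)$, which decreases in $H_j$. At the fixed point, $\lambda|t|-z^2/(\gamma+z)=\rho_*(\lambda t)$. To obtain an estimator, split off a small fraction of $Y_\lambda$ for the final projection, as in Figure 1. Letting $j$ grow and this fraction shrink, we obtain
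$$
\operatorname{mmse}(\lambda)\le\Phi(\lambda)+o(r)\qquad\text{for each }\lambda>0. \tag{6.1}
$$

*A lower bound on the information.* Fix $\Lambda>2$ and write $m_s=m_*(\Lambda t^s)$. By the chain rule and the independence of the columns $\bar u_s$ of $\bar U$,
$$
I(\Theta;Y_\Lambda\mid V)\ge I(\bar F;Y_\Lambda\mid\bar U)+\sum_sI(\bar u_s;Y_\Lambda,V)-I(\bar U;V).
$$
The last term is at most $rq\epsilon/2$. The first is the information in a linear Gaussian channel. Since $\bar U^\top\bar U=I+o(1)$, it is at least
$$
\frac d2\sum_{s,b}\delta\log(1+\Lambda t^s_b/\delta)-o(rd).
$$

For the middle terms, enlarge $\mathcal V_j$ to a subspace of deterministic dimension $k=O(r)$ that is still a function of $(Y_\Lambda,V)$. The component of $\bar u_s$ in this subspace has mean squared norm at most one. The orthogonal component has mean squared norm at most $1-m_{s,j}+o(1)$. The Gaussian maximum entropy bound gives
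$$
I(\bar u_s;Y_\Lambda,V)\ge\frac{q-k}2\log\frac{q-k}{q(1-m_{s,j}+o(1))}-\frac k2\log\frac qk .
$$
Since $k=o(q)$ and $j$ is arbitrary, this is at least $-\frac q2\log(1-m_s)-o(d)$.

The identity of Guo, Shamai and Verdú (2005) states that $I(\Theta;Y_\Lambda\mid V)=\frac d2\int_0^\Lambda\operatorname{mmse}(\lambda)\,d\lambda$. Thus
$$
\int_0^\Lambda\operatorname{mmse}\ge\sum_s\Bigl[\delta\sum_b\log(1+\Lambda t^s_b/\delta)-\gamma\log(1-m_s)\Bigr]-\gamma\epsilon r-o(r). \tag{6.2}
$$

*Comparison of areas.* For one profile $t$, let
$$
\iota(\lambda,m)=\delta\sum_b\log(1+\lambda mt_b/\delta)-\gamma\log(1-m)+(1-m)\lambda|t|-\gamma m .
$$
Then $\partial_m\iota=m[\gamma/(1-m)-g(m,\lambda t)]$, so the minimizer is $m=m_*(\lambda t)$. There $m(1-m)g=\gamma m$, and consequently
$$
\partial_\lambda\iota=\rho_*(\lambda t)/\lambda,\qquad(1-m)\lambda|t|-\gamma m=(1-m)f(m,\lambda t).
$$
By the envelope theorem, $\int_0^\Lambda\rho_*(\lambda t)\,d\lambda/\lambda=\iota(\Lambda,m_*(\Lambda t))$. Also $(1-m)f\le B\delta(1-m)/m$, and $m_*(\Lambda t)\to1$ as $\Lambda\to\infty$. So (6.2) implies
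$$
\int_0^\Lambda(\Phi-\operatorname{mmse})\le r(\zeta_\Lambda+\gamma\epsilon)+o(r),\qquad\text{where }\zeta_\Lambda\to0\text{ as }\Lambda\to\infty .
$$
By (6.1) and bounded convergence, the same bound holds for the integral over $[1,1+h]$, for any $0<h<1$. Monotonicity gives
$$
\operatorname{mmse}(1)\ge\frac1h\int_1^{1+h}\Phi-\frac{r(\zeta_\Lambda+\gamma\epsilon)}h-o(r).
$$
The Bayes risk without $V$ obeys this bound for every $\epsilon$. Let $\Lambda\to\infty$ and $\epsilon\to0$, and then $h\to0$. ∎

## 7. Excess Risk Bounds

We now prove Theorem 2.1. Put $\varepsilon^2=\sigma^2d/n$, so that $L=r\varepsilon^2K^{2\alpha}$. Let $\|\cdot\|_n$ be the empirical norm, and let $M_{>k}$ be the part of $M$ with frequencies above $k$. By (S), $k_n/K\to\infty$.

Fix a small $\eta>0$. Let $\mathcal G$ be the event that $\|\cdot\|_n^2/\|\cdot\|^2$ lies in $[1-\eta,1+\eta]$ for all additive functions with frequencies at most $k_n$. By (D), the whitened feature vector has squared norm at most $2pk_n/\kappa$. The matrix Chernoff inequality (Tropp, 2012) gives
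$$
\mathbb P(\mathcal G^c)\le2pk_n\exp\Bigl(-\frac{\eta^2\kappa n}{6pk_n}\Bigr)\le2n\exp(-\eta^2\kappa\log^2n/6).
$$

### 7.1 The upper bound

We have $\|M\|^2\le pL\le\sigma^2n^{O(1)}$. By (D), replacing an oversized fit by zero cannot increase the loss when $n$ is large. After this replacement the loss is always at most $\sigma^2\exp(3\log^{3/2}n)$. So $\mathcal G^c$ contributes $o(\varepsilon^2)$ to the risk, and we condition on a design in $\mathcal G$.

Then $\mathbb Y/\varepsilon=\Theta+Z$, with independent $N(0,1/d)$ noise. Here $\varepsilon\Theta$ holds the coordinates of the empirical projection of $M$, so $\Theta$ has rank at most $r$. Put $\zeta=\|M_{>k_n}\|_n^2/\varepsilon^2$. By (D), $\mathbb E\zeta\le2r(K/k_n)^{2\alpha}=o(r)$.

Suppose first that $\gamma>0$. Fix $\delta$ and $B$, and consider the candidate with $w=\lceil\delta K\rceil$, $r'=r$, $q'=q$, and $T$ as in Proposition 5.4. Let $\Theta_{>k}$ consist of the rows of $\Theta$ after the first $pk$. The order of orthonormalization gives $\varepsilon\|\Theta_{>k}\|_F\le\|M_{>k}\|_n$. For $w\le k\le k_n$ and large $n$, the event $\mathcal G$ and (D) then give
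$$
\|\Theta_{>k}\|_F^2\le(1+2\eta)\,\varepsilon^{-2}\sum_j\sum_{l>k}\|\theta_{jl}\|^2+O(\zeta).
$$
Summation by parts and the Sobolev constraint yield
$$
\sum_{b=1}^B((b-1)\delta)^{2\alpha}\|P_b\Theta\|_F^2\le(1+2\eta)r+O(\zeta),\qquad\|\Theta_{>Bw}\|_F^2\le\frac{2r}{(B\delta)^{2\alpha}}+O(\zeta). \tag{7.1}
$$

Next we compare $\rho$ with $\psi$. Let $(m,t')$ be feasible for $\rho(t)$. The first band contributes at most $2\delta$ to $f$ if $m\ge1/2$. Otherwise it contributes at most $(\delta g)^{1/2}\le(2\gamma\delta)^{1/2}$. For $b\ge2$, set $\tau=t'_b/\delta$ on $((b-2)\delta,(b-1)\delta]$. This gives a feasible pair in (2.1), so
$$
\rho(t)\le\psi\Bigl(\sum_b((b-1)\delta)^{2\alpha}t_b\Bigr)+2\delta+\sqrt{2\gamma\delta}. \tag{7.2}
$$

Sample splitting inflates the noise variance by the factor $1+2/B+o(1)$. Since $\rho$ is monotone, it inflates the bound of Proposition 5.4 by at most this factor. The exponential term in that bound is negligible, because $\mathbb E\|\Theta\|_F^2\le prK^{2\alpha}=d^{O(1)}$. Combine (7.1), (7.2) and (3.3), and average over the design. The candidate estimates $\Theta$ with risk at most
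$$
r\Bigl[\Bigl(1+\frac2B\Bigr)\Bigl\{(1+\eta)\bigl((1+2\eta)\Psi_r(\gamma)+2\delta+\sqrt{2\gamma\delta}\bigr)+\eta\Bigr\}+\frac{2}{(B\delta)^{2\alpha}}+o(1)\Bigr].
$$
The bracket is arbitrarily close to $\Psi_r(\gamma)$ when $\eta$ and $\delta$ are small and $B\delta$ is large.

If $\gamma=0$, use the candidate with $q'=\lceil\gamma'd\rceil$ for a small $\gamma'>0$. Proposition 3.1 gives $\Psi_r(\gamma')\le\Psi_r(0)+2\gamma'$.

It remains to account for validation. Let $\Theta^\circ$ be the candidate above and $\hat\Theta$ the selected one. Let $\Delta$ be the largest absolute component of the validation noise along the directions from $\Theta^\circ$ to the other candidates. Then $\mathbb E\Delta^2=O(\log^{3/2}n/d)=o(1)$. The selection rule gives
$$
\|\hat\Theta-\Theta\|_F^2\le\|\Theta^\circ-\Theta\|_F^2+2\Delta\|\hat\Theta-\Theta^\circ\|_F,
$$
and hence $\|\hat\Theta-\Theta\|_F\le\|\Theta^\circ-\Theta\|_F+2\Delta$. Finally, on $\mathcal G$,
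$$
\|\hat M-M\|\le(1-\eta)^{-1/2}\varepsilon\bigl(\|\hat\Theta-\Theta\|_F+\sqrt\zeta\bigr)+\|M_{>k_n}\|,
$$
and $\|M_{>k_n}\|^2=o(r\varepsilon^2)$. The estimator does not depend on $\eta$, $\delta$, $B$ or $\gamma'$. We conclude that
$$
\sup_{M\in\mathcal M}\mathbb E\|\hat M-M\|^2\le r\varepsilon^2(\Psi_r(\gamma)+o(1)).
$$

### 7.2 The lower bound

Suppose first that $\gamma>0$. Define the *cost* of a profile $t$ to be $\sum_b(b\delta)^{2\alpha}t_b$.

Fix $\ell>0$ and a regular pair $(m,\tau)$ that nearly attains $\psi(\ell)$. Take $\delta$ small and $B\delta$ large, and let $t_b$ be the integral of $\tau$ over $((b-1)\delta,b\delta]$. Then $t_1=t_2=0$. By Jensen's inequality, $f(m,t)\ge\int\tau/(1+m\tau)$ and $(1-m)g(m,t)<\gamma$.

Now raise $t_2$ until the last inequality becomes an equality, so that $m_*(t)=m$. The required $t_2$ stays bounded as $\delta\to0$, so its cost tends to zero. We obtain a nonzero profile with $t_1=0$, with cost at most $\ell$, and with $\rho_*(t)$ at least the value of $(m,\tau)$.

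Finitely many values of $\ell$ suffice for all $r$. Given an allocation $(\ell_s)$ and a small $h>0$, replace each $\ell_s>1/h$ by zero, round up to a positive multiple of $h$, and divide by $1+h$. The total is still at most $r$. By (3.3), the loss in $r^{-1}\sum_s\psi(\ell_s)$ tends to zero with $h$, uniformly in $r$.

So there are $\delta$, $B$ and a finite set of nonzero profiles, vanishing in the first band, from which we can choose $t^1,\dots,t^r$ for every $r$ with
$$
\text{total cost}\le r,\qquad\sum_s\rho_*(t^s)\ge r(\Psi_r(\gamma)-\eta).
$$

Draw $\Theta$ from the prior of Section 6 with these profiles. Let band $b$ consist of the indices $(j,k)$ with $(b-1)w<k\le bw$, where $w=\lceil\delta K\rceil$. Let $M$ have cosine coefficients $\varepsilon\Theta/\sqrt{1+2\eta}$. Then $M$ has rank at most $r$, and
$$
\sum_{j,k}k^{2\alpha}\|\theta_{jk}\|^2\le(1+o(1))\frac{L}{1+2\eta}.
$$
Thus $M\in\mathcal M$ on an overwhelming event.

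Only frequencies in $(w,Bw]$ occur. Their population Gram matrix tends to $I$ in operator norm by (D). On $\mathcal G$ their empirical Gram matrix is at most $(1+2\eta)I$ for large $n$. Given such a design, the regression data can be simulated from $\Theta+Z$, so Proposition 6.1 applies.

We may project any estimator onto the convex set of functions that have these frequencies and satisfy the Sobolev constraint. This does not increase its loss when the sampled $M$ lies in $\mathcal M$. The corresponding estimate of $\Theta$ has squared norm $O(r)$. By Cauchy–Schwarz, the event $M\notin\mathcal M$ then contributes only $o(r)$ to its Bayes risk. Therefore
$$
R_n\ge\frac{r\varepsilon^2}{1+2\eta}\bigl(\Psi_r(\gamma)-\eta-o(1)\bigr).
$$

If $\gamma=0$, take $\bar U$ to be the first $r$ coordinate vectors. Give every column of $\bar F$ the same profile $t$, a step approximation of $\tau_0$ with $t_1=0$ and cost at most one. The prior is now Gaussian with independent coordinates, and its Bayes risk is $r(f(1,t)+o(1))$. We can make $f(1,t)$ arbitrarily close to $\mathsf P=\Psi_r(0)$, and the transfer to regression is unchanged.

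Since $\eta$ is arbitrary and $\mathsf P\le\Psi_r(\gamma)\le\mathsf P+2\gamma$, this proves Theorem 2.1. ∎

## 8. Summary

We found the exact asymptotic minimax risk of reduced rank additive regression over Sobolev classes, and an adaptive polynomial time estimator that attains it. The unknown subspace adds between one and two times $\sigma^2rq/n$ to Pinsker's risk. The factor is exactly one when $q$ is at least $1+\sqrt2$ times the trace of the squared Pinsker smoother. It is strictly greater than one when $q$ is a fixed fraction of that trace.

The theorem assumes Gaussian noise of known variance, and the estimator is designed for asymptotic optimality rather than practical speed. The theorem does not cover rank proportional to $d$, or $q$ of larger order than $d$. Between the two thresholds above, formula (3.1) gives the risk, but we have not located the transition in closed form.
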